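# Upgrading Trees in Installments

Claude

*Autonomous unpublished manuscript*

Let $T$ be a tree with $n$ vertices whose edges can be shortened continuously, down to length zero, at linear costs. We ask whether anything is lost in lowering the diameter of $T$ when the budget arrives in installments and no shortening can be undone. We show that nothing is lost: every optimal upgrade extends to an optimal upgrade for any larger budget. More generally, given a family of groups of exactly $k\ge2$ terminals, one may lower the largest length of a subtree spanned by a group. We determine all families for which the extension property holds on every tree. For $k=2$, they are the complete graphs, the stars, and the pair of disjoint edges. When the groups are all $k$-sets of vertices, we compute the entire cost–diameter curve in $O(n^2\log n)$ time, and show that for each fixed $k$ it has $\Theta(n^2)$ linear pieces in the worst case.

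**Keywords:** network upgrade; diameter; Steiner diameter; trees; nested solutions; matroids

## 1. DIAMETER LOWERING IN INSTALLMENTS

Let $T=(V,E)$ be a tree with $n$ vertices, lengths $l(e)\ge0$, and costs $c(e)>0$. A *lowering* is a vector $0\le x\le l$. It costs $c\cdot x$ and leaves the lengths $l-x$. Chepoi, Noltemeier, and Vaxès [3] gave $O(n^2)$ algorithms for finding a cheapest lowering that achieves a prescribed eccentricity of a fixed root (broadcasting) or a prescribed diameter (gossiping). With all-or-nothing reductions, the diameter problem is NP-hard on trees [4].

The two algorithms of [3] behave differently. The eccentricity algorithm only shortens edges, so its solutions for different budgets are nested. The diameter algorithm moves a root through the tree and, in doing so, restores edges that it had shortened. Since the best root depends on the budget, one might expect that money spent well today will look wasted once more money is available. This paper asks when that happens.

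We pose the question for any system of groups of equal size. A *pattern* is a nonempty family $\mathcal H$ of $k$-element sets, $k\ge 2$, called *groups*. The elements of the finite set $X=\bigcup\mathcal H$ are the *terminals*, and $T$ *carries* $\mathcal H$ if $X\subseteq V$. Let $T_A$ be the edge set of the smallest subtree containing $A$; we say that $A$ *uses* these edges. For lengths $z\ge0$, put
$$\Delta(z):=\max\{z(T_A):A\in\mathcal H\},$$
and call the groups attaining the maximum *longest*. The *complete pattern* consists of all $k$-subsets of $V$. For it, $\Delta$ is the Steiner $k$-diameter, which is the diameter when $k=2$. The pairs containing a fixed vertex give its eccentricity.

PROBLEM DLP$(T,l,c,\mathcal H,D)$: Given $0\le D\le\Delta(l)$,
$$
\begin{aligned}
\text{Minimize}\quad & c\cdot x\\
\text{subject to}\quad & x(T_A)\ge l(T_A)-D\quad\text{for } A\in\mathcal H,\\
& 0\le x\le l .
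\end{aligned}
$$

Denote the minimum by $\mathrm{Bud}(D)$. The function $\mathrm{Bud}$ is convex and piecewise linear, and it vanishes only at $\Delta(l)$, so it is strictly decreasing. Call $x$ *optimal* if $c\cdot x=\mathrm{Bud}(\Delta(l-x))$. The optimal lowerings are also those that minimize $\Delta$ under some budget $B\le\mathrm{Bud}(0)$.

A pattern is *extendable* if, on every tree carrying it and for all $l$ and $c$, the following holds: for every optimal $x$ and every $0\le D\le\Delta(l-x)$, there is an optimal $x'\ge x$ with $\Delta(l-x')=D$. In that case one may spend each installment optimally on the current tree, break ties arbitrarily, and still be optimal for the total.

A *plan* is a family of optimal lowerings $x_D$, one for each target $D$, with $x_{D'}\ge x_D$ whenever $D'\le D$. An extendable pattern always has a plan: extend from each breakpoint of $\mathrm{Bud}$ to the next, and interpolate linearly.

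We prove that a pattern is extendable if and only if it is of one of two types:

- **Type I.** For some $Y\subseteq X$, possibly empty, the groups are all $k$-subsets of $X$ that contain $Y$.
- **Type II.** Every terminal is missing from at most one group.

Every other pattern fails to have a plan on some tree. In particular, gossiping and broadcasting are the only extendable patterns given by connected graphs.

The closest earlier result is Lemma 1 of [3], which yields a plan for the eccentricity. That problem is a time–cost trade-off problem on a series-parallel network, the class on which greedy augmentation finds minimum-cost flows [2]. In general project networks, shortened activities may have to be lengthened again [11]. Frederickson and Solis-Oba showed that a greedy rule optimally raises the weight of the minimum spanning trees of a graph [6], or of the minimum bases of a matroid [5], for all budgets; see [1] for a corrected proof for spanning trees. Up to a sign and the bounds $x\le l$, theirs is the case in which $T$ is a star with leaf set $X$ and the groups are the bases of a matroid. Our algorithm follows the same principle of buying the cheapest marginal improvement. However, our classification shows that on general trees most matroids fail. To our knowledge, the extension property was not known even for the ordinary diameter.

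In Section 2, we prove that the complete pattern is extendable. Section 3 contains the classification. In Section 4, we compute $\mathrm{Bud}$ for the complete pattern in $O(n^2\log n)$ arithmetic operations. For the diameter, this handles all targets within a logarithmic factor of the time used in [3] for one. We also show that $\mathrm{Bud}$ can have $\Omega(n^2)$ linear pieces, whereas for the eccentricity it has $O(n)$ [3].

## 2. EXTENDING AN OPTIMAL LOWERING

For weights $w_A\ge0$ on the groups, the *value* of $w$ is $\sum_A w_A$. The *load* $y_w(e)$ is the total weight of the groups using $e$.

Fix lengths $z$ with $\Delta(z)>0$. A *packing* is a weighting $w$ supported on the longest groups such that $y_w(e)\le c(e)$ whenever $z(e)>0$. A *cover* is a vector $d\ge0$ supported on the edges of positive length such that $d(T_A)\ge1$ for every longest group $A$. By duality, the maximum value of a packing equals the minimum cost $c\cdot d$ of a cover. This positive number is the *price* at $z$.

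By complementary slackness, a lowering $x$ with $z=l-x$ is optimal if and only if some packing $w$ satisfies
$$y_w(e)\ge c(e)\quad\text{whenever } x(e)>0. \tag{1}$$
This suggests the following property.

**(M)** *For all $z$ with $\Delta(z)>0$ and every packing $w$, there is a maximum packing $w'$ with $y_{w'}\ge y_w$ on all edges, including those of length zero.*

**Lemma 1.** *Suppose that (M) holds. Let $x$ be optimal, let $z=l-x$ satisfy $\Delta(z)>0$, and let $d$ be a minimum cover. If $\alpha\ge0$, $\alpha d\le z$, and*
$$\Delta(z-\alpha d)\le\Delta(z)-\alpha, \tag{2}$$
*then equality holds in (2) and $x+\alpha d$ is optimal. Consequently, a pattern that satisfies (M) for all trees and costs is extendable.*

**Proof.** Take a packing $w$ satisfying (1), and let $w'$ be given by (M). By complementary slackness, $d(T_A)=1$ whenever $w'_A>0$, and $y_{w'}(e)=c(e)$ whenever $d(e)>0$. The first condition gives equality in (2) and shows that $w'$ is also a packing for $z-\alpha d$. The second, together with $y_{w'}\ge y_w$, gives (1) for $x+\alpha d$.

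Now let $0\le D\le\Delta(z)$. The optimal $x'\ge x$ with $\Delta(l-x')\ge D$ form a nonempty compact set. Choose one that minimizes $\Delta(l-x')$. Any cover satisfies the hypotheses on $\alpha$ for all small $\alpha>0$, so by the first assertion this minimum is $D$. ■

For the rest of this section, the pattern is complete. The *degree* of a vertex in $w$ is the total weight of the groups containing it. The *shores* of an edge $e$ are the vertex sets $U_e,W_e$ of the two components of $T-e$. The next proof uses Madow's systematic sampling [8].

**Lemma 2.** *Let $a:V\to[0,\mu]$ satisfy $a(V)=k\mu$. Every weighting $w$ of value $\mu$ with degrees $a$ satisfies*
$$y_w(e)\le\min\{\mu,\ a(U_e),\ a(W_e)\}\quad\text{for all } e\in E,$$
*and some such weighting attains equality on all edges simultaneously.*

**Proof.** The inequality holds because a group using $e$ meets both shores.

List the vertices cyclically in depth-first order, so that each shore is an interval. In this order, divide a circle of length $k\mu$ into half-open arcs of lengths $a(v)$. For $t\in[0,\mu)$, the points $t,t+\mu,\dots,t+(k-1)\mu$ lie in $k$ distinct arcs and thus select a group. Let $w_A$ be the measure of the set of $t$ that select $A$. This weighting has value $\mu$ and degrees $a$. The heavier shore of $e$ occupies an arc of length at least $k\mu/2\ge\mu$, so it is always hit. The lighter shore $U$ is hit for a set of $t$ of measure $\min\{\mu,a(U)\}$. ■

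Let $\mathcal T$ be the tree network in which each edge $e$ is a segment of length $z(e)$. Edges of length zero collapse to points. If $K\subseteq\mathcal T$ is nonempty, closed and connected, has length $|K|$, and lies within distance $\lambda$ of every point, then
$$\Delta(z)\le|K|+k\lambda. \tag{3}$$
We call $(K,\lambda)$ a *trunk* if equality holds. For $k=2$, the absolute center and the radius form a trunk.

The *ends* of $K$ are its leaves; a single point has no ends. The *branches* are the components of $\mathcal T-K$. The boundary points of $K$ divide the edges of positive length into *pieces*, each with the cost of its edge. Every branch is attached to $K$ through a single piece, its *stem*. Let $F$ be the set of vertices at distance $\lambda$ from $K$. A branch is *long* if it meets $F$, and *short* otherwise.

The following lemma is a form of the known structure of central subtrees and of longest subtrees with $k$ leaves (cf. [9, 10]).

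**Lemma 3.** *If $\Delta(z)>0$, a trunk exists and can be found in $O(n^2)$ time. For any trunk with $\lambda>0$, every longest group consists of $k$ vertices of $F$ in distinct branches, and at least one of these branches is attached at each end. In particular, there are at least $k$ long branches and at most $k$ ends.*

**Proof.** Start with $K$ equal to the absolute center and $\lambda$ equal to the radius. There are at least two long branches. While $\lambda>0$ and there are fewer than $k$ long branches, advance $K$ at unit speed into all of them and decrease $\lambda$ at unit speed. The process changes only when $K$ reaches a vertex or $F$ grows, so it takes $O(n^2)$ time.

When it stops, $K$ has fewer than $k$ ends. If $\lambda=0$, then $K=\mathcal T$ is spanned by a group. Otherwise, every end carries a long branch and there are at least $k$ long branches. Choose $k$ of them, including one at each end, and a vertex of $F$ in each. These vertices span a subtree of length $|K|+k\lambda$.

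For the second assertion, the subtree spanned by a group lies in the union of $K$ and the $k$ paths joining the group to $K$. Equality in (3) forces these paths to have length $\lambda$ and not to overlap. It also forces the subtree to contain $K$, which requires a member of the group beyond each end. ■

A *cut* of a long branch $Z$ is an inclusion-minimal set of pieces of $Z$ separating $K$ from $F\cap Z$. It meets each path from $K$ to $F\cap Z$ exactly once. Let $m(Z)$ be the minimum cost of a cut. For an end $q$, let $m(q)$ be the sum of $m(Z)$ over the long branches attached at $q$. When $\lambda>0$, put
$$\nu:=\max\Big\{t:\sum_{Z\text{ long}}\min\{m(Z),t\}\ge kt\Big\},$$
and let $j$ be the number of long branches with $m(Z)>\nu$. The maximality of $\nu$ gives
$$j<k\qquad\text{and}\qquad\sum_{m(Z)\le\nu}m(Z)=(k-j)\nu .$$

By Lemma 3, each of the following is a cover. Here an edge receives the sum of the values on its pieces.

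- **(a)** Value $1$ on a single piece $e$ of $K$. The cost is $c(e)$.
- **(b)** Value $1$ on a minimum cut of every long branch at one end $q$. The cost is $m(q)$.
- **(c)** Value $1/(k-j)$ on a minimum cut of every long branch with $m(Z)\le\nu$. The cost is $\nu$.

When $\lambda=0$, only (a) is available.

**Proposition 1.** *The complete pattern satisfies (M), and the cheapest of the covers (a), (b), (c) is a minimum cover.*

**Proof.** Let $\mu'$ be the least cost of these covers, and let $w$ be a packing of value $\mu\le\mu'$. It suffices to find a packing of value $\mu'$ whose loads are at least those of $w$.

If $\lambda=0$, every longest group uses all edges of positive length. Scale $w$ up to value $\mu'$ or, if $w=0$, give weight $\mu'$ to one longest group.

Let $\lambda>0$, and let $a$ be the degree vector of $w$. Write $a(Z)$ for its sum over a branch $Z$, and $a[q]$ for its sum over the branches at an end $q$. For a piece $e$ outside $K$, let $F_e$ be the set of vertices of $F$ beyond $e$. By Lemma 3, $a$ is supported on $F$ and
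$$a(F)=k\mu,\qquad a(Z)\le\mu,\qquad a[q]\ge\mu,\qquad a(F_e)\le c(e).$$
Call the last inequalities the capacity constraints. They imply $a(Z)\le m(Z)$.

We can raise $a(Z)$ to any value up to $m(Z)$ while keeping the capacity constraints and decreasing no coordinate. Indeed, if no coordinate in $F\cap Z$ can be increased, then every path from $K$ to $F\cap Z$ contains a saturated piece. The first saturated pieces on these paths form a cut of cost $a(Z)$.

Put $u(Z):=\min\{m(Z),\mu'\}\ge a(Z)$. Since $\mu'\le m(q)$, the values $u(Z)$ at any end $q$ sum to at least $\mu'$. Since $\mu'\le\nu$, concavity gives $\sum_Zu(Z)\ge k\mu'$.

We raise $a$ in two rounds, respecting the bounds $u$. First, bring every $a[q]$ that is smaller than $\mu'$ up to $\mu'$. There are at most $k$ ends, so the total is then at most
$$k\mu+k(\mu'-\mu)=k\mu'.$$
Second, continue until the total equals $k\mu'$. Call the result $a'$.

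Let $w'$ attain equality in Lemma 2 for $a'$ and $\mu'$. Since $a'\ge a$ and $\mu'\ge\mu$, we have $y_{w'}\ge y_w$ on every edge.

If $e$ has a piece in $K$, then each shore of $e$ contains the vertices of all branches at some end. Hence $y_{w'}(e)=\mu'\le c(e)$. If $e$ has a piece outside $K$, then $a'(F_e)\le\mu'$ and the other shore has weight at least $(k-1)\mu'$. Hence $y_{w'}(e)=a'(F_e)\le c(e)$. Summing over all pieces, we obtain
$$\sum_A w'_A\,z(T_A)=\sum_e z(e)\,y_{w'}(e)=\mu'|K|+\lambda\,a'(F)=\mu'\Delta(z).$$
Thus $w'$ is supported on the longest groups, and it is the required packing. ■

Together with Lemma 1, this answers the opening question for the diameter and for every Steiner $k$-diameter.

## 3. THE PATTERNS THAT ADMIT A PLAN

**Proposition 2.** *All patterns of types I and II are extendable.*

**Proof.** Let $\mathcal H$ be of type I. Optimal lowerings vanish outside $T_X$, so we may assume that all leaves are terminals. Attach to each vertex of $Y$ a new pendant edge of length $L>l(E)$ and cost greater than $c(E)$. Consider the complete pattern on the enlarged tree.

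As long as the new edges are not lowered, a longest $k$-set contains all new leaves. The old part of its subtree contains $Y$ and has at most $k-|Y|$ leaves outside $Y$, which can be prolonged to terminals. Hence the Steiner $k$-diameter of the enlarged tree is $\Delta+|Y|L$.

Suppose that a lowering meets the target $D+|Y|L$, where $D\ge0$, and lowers the new edges by a total of $\delta>0$. Then every group of $\mathcal H$ has length at most $D+\delta$. Restore the new edges, and shorten each old edge by a further $\delta$, or to zero if it is shorter than that. The target is still met, at a smaller cost. So the two problems have the same optimal solutions, and Proposition 1 and Lemma 1 apply.

Now let $\mathcal H$ be of type II. We claim that an edge $e$ avoided by two groups $A,A'$ is avoided by all. We have $A\cup A'=X$, so this is clear if $A$ and $A'$ lie in the same shore of $e$. Otherwise they are disjoint. Any third group would then contain all $2k$ terminals, so no third group exists.

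Let $A_1,\dots,A_h$ be the longest groups. For a weighting of them of value $\mu$, put $a_i:=\mu-w_{A_i}$. By the claim, each edge has load $0$, $\mu$, or one particular $a_i$, according to which groups use it. The packings are therefore described by
$$0\le\mu\le m_0,\qquad 0\le a_i\le\min\{m_i,\mu\},\qquad \sum_ia_i=(h-1)\mu,$$
for suitable constants $m_i\in(0,\infty]$. If $\mu'$ is the maximum value, then $\sum_i\min\{m_i,\mu'\}\ge(h-1)\mu'$. Hence the $a_i$ of any packing can be raised to those of a packing of value $\mu'$. No load decreases, so (M) holds. ■

For the converse, let $Q$ be the convex hull of the incidence vectors $\chi_A$ of the groups. We identify the groups with the vertices of $Q$.

**Lemma 4.** *Suppose that $\mathcal H$ has a plan on every tree carrying it, for all $l$ and $c$. Then every two-dimensional face of $Q$ is a triangle $A_1A_2A_3$ such that*
$$|A_1\cap A_2\cap A_3|=k-1\qquad\text{or}\qquad A_1\cup A_2=A_1\cup A_3=A_2\cup A_3. \tag{4}$$

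**Proof.** Suppose that a face $\Phi$ violates the assertion. We construct a tree with leaf set $X$, three vertices $A_1,A_2,A_3$ of $\Phi$, and edges $e,f,g$ with the following properties.

1. Among these three groups, $g$ is used only by $A_1$, $e$ exactly by $A_1$ and $A_2$, and $f$ exactly by $A_1$ and $A_3$.
2. All edge lengths are at least $1$. For some $L$, we have $l(T_{A_1})=L+1$ and $l(T_{A_2})=l(T_{A_3})=L$, and all other groups have length at most $L-1$.

Such a tree has no plan for the costs $c(g)=1$, $c(e)=c(f)=2$, and $c=4$ elsewhere. For the target $L$, the unique optimum lowers $g$ by one unit. For the target $L-1$, lowering $e$ and $f$ by one unit costs $4$, while every feasible $x$ satisfies
$$c\cdot x\ge2x(T_{A_2})+2x(T_{A_3})+x(g)\ge4+x(g).$$
So no optimum for $L-1$ lowers $g$.

We start from the star with leaf set $X$. To *join* two terminals, reattach their pendant edges to a new vertex, and link this vertex to the center by a *stalk* of length $2$.

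Whatever joins are made, Property 2 can be arranged for all groups except further vertices of $\Phi$. Indeed, the vectors $\chi_{A_1},\chi_{A_2},\chi_{A_3}$ are affinely independent and have coordinate sum $k$, so they are linearly independent. Thus some real lengths of the pendant edges give the three equalities. Add to these lengths a large multiple of a linear functional whose maximum over $Q$ is attained exactly on $\Phi$, and then a large constant. All groups of $\Phi$ change by the same amount, the groups outside $\Phi$ become short enough, and all edge lengths become at least $1$.

Some projection onto two coordinates is injective on the plane of $\Phi$. Hence $\Phi$ is a parallelogram or a triangle.

CASE 1. $\Phi$ is a parallelogram, say $\chi_{A_1}+\chi_{A_3}=\chi_{A_2}+\chi_{A_4}$. Take $a\in A_1-A_2$, $a'\in A_3-A_2$, and $b\in A_2-A_3$. The identity gives $a\notin A_3$, $a'\notin A_1$, and $b\in A_1$. Join $a$ and $a'$. Let $f$ be the stalk, and let $g$ and $e$ be the pendant edges of $a$ and $b$. Property 1 holds. The pendant edges cancel in
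$$l(T_{A_1})+l(T_{A_3})-l(T_{A_2})-l(T_{A_4}),$$
and the stalk contributes at least $2$. Thus $l(T_{A_4})\le L-1$, as required.

CASE 2. $\Phi$ is a triangle violating (4). Call a terminal *private* if it lies in exactly one of the three groups. Since the unions in (4) are not all equal, some group, say $A_1$, has a private terminal. Let $g$ be its pendant edge.

If $(A_1\cap A_2)-A_3$ contains a terminal, let $e$ be its pendant edge. Otherwise $A_2$ has a private terminal, because $A_2\not\subseteq A_3$. Join it to a private terminal of $A_1$, and let $e$ be the stalk. Define $f$ in the same way, with $A_2$ and $A_3$ interchanged.

This construction fails only if two joins are needed and $A_1$ has just one private terminal. But then the other $k-1$ terminals of $A_1$ lie in $A_2\cap A_3$, and (4) holds. ■

**Proposition 3.** *A pattern that has a plan on every tree carrying it, for all $l$ and $c$, is of type I or II.*

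**Proof.** Patterns with at most two groups are of type II, so assume $\dim Q\ge2$. We use three standard facts about polytopes:

- The graph of $Q$ is connected.
- Any two edges at a vertex are linked by a sequence of edges at that vertex in which consecutive members lie in a common two-dimensional face.
- $Q$ lies in the cone spanned by the edges at any vertex.

Under either alternative in (4), $|A-A'|$ is the same on all three sides $AA'$ of the triangle. By the first two facts, it has the same value $t$ on all edges of $Q$.

CASE 1. $t=1$. By the theorem of Gelfand, Goresky, MacPherson, and Serganova [7], a family of $k$-sets is the family of bases of a matroid if and only if $|A-A'|=1$ for every edge $AA'$ of its polytope. Delete from this matroid the set $Y=\bigcap\mathcal H$ of its coloops. The remaining matroid $M$ has neither loops nor coloops.

If $M$ is not uniform, it has a nonspanning circuit $S$. The bases meeting $S$ in $|S|-1$ elements form a face, which is the product of the base polytopes of $M|S$ and $M/S$. The first factor has $|S|\ge2$ vertices. The second also has at least two, since $M/S$ has positive rank and no coloops. The product of an edge of each factor is a quadrilateral face, contrary to Lemma 4. Hence $M$ is uniform and $\mathcal H$ is of type I.

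CASE 2. $t\ge2$. Every triangular face satisfies the second alternative in (4). Fix a group $A$. By the second fact, $A'-A$ is the same set $S$ for all neighbors $A'$ of $A$. By the third, any other group $A''$ satisfies
$$\chi_{A''}=\chi_A+\sum_{A'}\beta_{A'}(\chi_{A'}-\chi_A),$$
where the $\beta_{A'}$ are nonnegative and not all zero. It follows that $A''-A=S$. Therefore $S=X-A$, and each terminal missing from $A$ belongs to all other groups. So $\mathcal H$ is of type II. ■

For $k=2$, type I gives the complete graphs and the stars. A pattern of type II with at least three edges satisfies $3(|X|-2)\le|X|$ and is a triangle. The only additional graph is thus the pair of disjoint edges.

## 4. THE BUDGET FUNCTION AND A NEARLY QUADRATIC ALGORITHM FOR ALL BUDGETS

We return to the complete pattern. The covers of Section 2 give the following algorithm.

**Algorithm 1** GREEDY$(T,l,c,k)$

```
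z := l; compute a trunk (K, λ) by Lemma 3
while |K| + kλ > 0 do
  choose a cheapest cover among (a), (b), (c), breaking ties in this order
  increase α from 0 until a piece vanishes or a new vertex enters F, where
    (a): the chosen piece of K is shortened by α
    (b): the pieces of the chosen cuts are shortened by α,
         and the end q of K is pulled back by α
    (c): the pieces of the chosen cuts are shortened by α,
         K advances by α into each long branch with m(Z) > ν,
         and λ decreases by α
  output the point (|K| + kλ, c·(l − z))
```

A piece may vanish because it is shortened or because an end of $K$ sweeps over it.

During a step, the vertices of $F$ stay at distance exactly $\lambda$ from $K$, and all other vertices stay within that distance. The quantity $|K|+k\lambda$ falls by $\alpha$ in (a) and (b), and by $(k-j)\alpha$ in (c). In each case, the lowering performed is this amount times the chosen cover. By (3), Proposition 1, and Lemma 1, the lowering $l-z$ remains optimal and $(K,\lambda)$ remains a trunk.

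Thus each step traces a segment of the graph of $\mathrm{Bud}$ whose slope is minus the price. By convexity, the price never decreases.

**Proposition 4.** *GREEDY makes $O(n^2)$ steps and can be implemented in $O(n^2\log n)$ time, with constants independent of $k$.*

**Proof.** End a *phase* whenever an entire edge reaches length zero or a vertex enters $F$. Neither event is ever reversed, so there are at most $2n$ phases. If $\lambda=0$, a phase is a single step, so assume $\lambda>0$.

Within a phase, the set $F$ and the tree $T_0$ obtained by contracting the edges of length zero are fixed. For an oriented edge $uv$ of $T_0$, let $m(uv)$ be the minimum cost of a set of edges separating $u$ from the vertices of $F$ on the side of $v$. A long branch whose stem runs along $uv$ toward $v$ has $m(Z)=m(uv)$.

**Claim.** *Within a phase, $K$ never returns to a vertex of $T_0$, or to the interior of an edge, that it has left.*

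**Proof.** The set $K$ advances along $uv$ only when $m(uv)$ exceeds the price. Its only other way to reach $v$ is that the stem leading to $v$ is shortened to zero. That stem must then be a minimum cut, so $m(uv)=c(uv)$.

Suppose that $K$ leaves the interior of $uv$ and stays on the side of $u$. That step either shortened a piece of $uv$ or pulled an end back along $uv$. In both cases $m(uv)$ is at most the price. Hence $K$ never advances along $uv$ again in this phase.

Suppose that $K$ leaves a vertex $v$. Then the step is of kind (b) with $q=v$, and $K$ has a piece in an edge $uv$. The price is $m(q)$, and the tie-breaking rule gives $m(uv)=m(q)<c(uv)$. Both ways of returning to $v$ are excluded. ■

A step that does not end the phase finishes in one of three ways: $K$ reaches a new vertex, $K$ leaves the interior of an edge, or $K$ collapses to an inner point of an edge. By the Claim, each of the first two occurs at most $n$ times. After a collapse, the next step is of kind (c), and it reaches a vertex or ends the phase. So a phase has $O(n)$ steps.

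It remains to implement a phase in $O(n\log n)$ time. Call a long branch *open* if $m(Z)$ exceeds the price, and *closed* otherwise. The *gap* of a vertex is $\lambda$ minus its distance to $K$. Define the *slack* of a branch as follows:

- For a short branch, it is the least gap of its vertices.
- For an open branch, it is the length of its stem.
- For a closed branch, it is the minimum of the lengths of the pieces in its chosen cut and of the gaps of its vertices that this cut does not separate from $K$.

A step of kind (a) changes no slack. A step of kind (c) decreases all slacks and $\lambda$ by $\alpha$, and ends when a slack reaches zero. We therefore keep the differences between the slacks and $\lambda$ in a heap.

A step of kind (b) merges the branches at $q$ into one closed branch. Its cut is the union of their cuts, and its slack is their least slack, decreased by $\alpha$. The step ends when this slack or the piece of $K$ at $q$ is exhausted.

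Apart from merges, new branches arise only when a stem vanishes and its branch splits. Such a branch was at all times either open or cut at its stem. Hence no length or gap beyond the stem has changed during the phase. The values $m$, the cuts, and the slacks needed when a branch splits or closes can thus be precomputed by one bottom-up traversal at the start of the phase.

To select the next cover, keep three more heaps: the pieces of $K$ by cost, the ends by $m(q)$, and the open branches by $m(Z)$. Long branches produced by a split are provisionally open. Let $\mu_0$ be the least cost of a cover (a) or (b), or $\infty$ if there is none. Maintain the number $j$ of open branches and the sum $\sigma$ of $m(Z)$ over the closed ones. Close the cheapest open branch as long as its value $t$ satisfies
$$t\le\mu_0\qquad\text{and}\qquad\sigma+jt\ge kt.$$
Since the price never decreases, the open branches that remain are exactly those with $m(Z)>\min\{\mu_0,\nu\}$. Kind (c) is selected precisely when $j<k$ and $\sigma/(k-j)<\mu_0$.

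By the Claim, only $O(n)$ branches, ends, and pieces of $K$ are created in a phase, so there are $O(n)$ heap operations. We do not update the pieces of a cut individually. Instead, each closed branch records the total shortening applied during its lifetime, which is the decrease of $\lambda$ plus the amounts of its own steps of kind (b). At the end of the phase, these totals are passed down the forest of merges, and $z$ is recovered in $O(n)$ time. ■

Stopping GREEDY at a given target or budget, possibly within a step, yields the corresponding lowering of a plan. The quadratic number of steps cannot be avoided.

**Proposition 5.** *For all $k\ge2$ and $p\ge2$, there is a tree with $4p+k-1$ vertices for which the function $\mathrm{Bud}$ of the complete pattern has at least $p^2$ linear pieces.*

**Proof.** Put $\delta=2$ if $k=2$, and $\delta=1$ otherwise. Let $\lambda_0=\delta p^2+p$. Call an edge of cost $4p^2$ *expensive*. For $t=1,\dots,2p$, let $g_t$ be an edge of length $\delta p$ and cost $tp$. The tree consists of:

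- a *spine* $v_0v_1\dots v_p$ of expensive edges of length $1$;
- a *left arm* at $v_0$, which is a path formed by the $g_t$ with $t$ odd and one expensive edge of length $p$;
- a *right arm* at $v_p$, which is a path formed by the $g_t$ with $t$ even;
- for $0<i<p$, a pendant *leg* at $v_i$ of length $\lambda_0-i$ and cost $1$;
- $k-2$ expensive pendant *extra edges* at $v_0$, each of length $\lambda_0+1$.

We maintain a spine vertex $q$ and a number $\lambda$, initially $v_0$ and $\lambda_0$. If $k=2$, let $K=\{q\}$. If $k\ge3$, let $K$ consist of the spine from $v_0$ to $q$ and all but the last $\lambda$ units of each extra edge. The invariant is that all leaves are at distance $\lambda$ from $K$. It makes $(K,\lambda)$ a trunk, because the tips of the two arms and of the extra edges attain (3).

For $t=1,\dots,p$ and, within each $t$, for $i=0,\dots,p-1$, perform the following operation. Shorten by $\delta$ the edge $g_t$ and the $i$ legs nearest to its arm. Move $q$ one spine edge away from that arm. Decrease $\lambda$ by $1$, unless $k\ge3$ and $t$ is even.

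Before this operation, $q$ is $i$ spine edges away from the arm of $g_t$, so the invariant is preserved. Moreover, $\lambda>p$ throughout, so the legs keep positive length. The edge $g_t$ is exhausted exactly at the end of round $t$.

The shortened edges have total cost $s=tp+i<(t+1)p$. They form minimum cuts of the branches that contain them. The branch containing the other arm and the $k-2$ branches in the extra edges all have $m(Z)\ge(t+1)p>s$. It follows that $\nu\ge s$.

If $k=2$ or $t$ is odd, there are no other branches. Then $\nu=s$, and the shortened edges form the cover (c), with $j=k-1$. Otherwise they form the cover (b) at $q$. All remaining covers of kinds (a) and (b) cost more than $s$.

By Proposition 1 and Lemma 1, applied with $\alpha=\delta$, each operation traces a segment of $\mathrm{Bud}$ of slope $-(tp+i)$. These $p^2$ slopes are distinct. ■

For $k=2$, the center in this example crosses the whole spine $p$ times, although no shortening is ever undone.

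**Remark.** A second installment already appears in the procedure for the budget version at the end of [3]. As we read it, that procedure moves the root once and then spends the money saved with the root held fixed. This last step need not be optimal. On a path with two edges of length $10$ and costs $1$ and $3$, with budget $4$ and the middle vertex as initial root, it gives diameter $17$, whereas $16$ is attainable. By the results above, spending the savings with GREEDY gives an optimum.

Propositions 1–5 together yield our main result.

**Theorem.** *Consider continuous shortening of the edges of a tree at positive linear costs, and let $k\ge2$.*

*(i) For a pattern $\mathcal H$ of $k$-element groups, the following are equivalent: $\mathcal H$ is extendable; $\mathcal H$ has a plan on every tree carrying it, for all lengths and costs; $\mathcal H$ is of type I or II. For $k=2$, these patterns are the complete graphs, the stars, and the pair of disjoint edges.*

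*(ii) For the Steiner $k$-diameter of a tree with $n\ge k$ vertices, and in particular for its diameter, GREEDY follows a plan and computes the whole function $\mathrm{Bud}$ in $O(n^2\log n)$ time. For each fixed $k$, the worst-case number of linear pieces of $\mathrm{Bud}$ is $\Theta(n^2)$.*
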